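# Conditional lower bounds for the inverse vertex 1-center location problem on unweighted trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse vertex 1-center location problem, the edge lengths of a tree with $n$ edges are changed within given bounds, at minimum linear cost, so that a given vertex becomes a vertex 1-center. Alizadeh and Burkard solve this problem in $O(n^2r_v)$ time, where the minimal repeat number $r_v$ accounts for edges that may shrink to length zero. We give two linear-time reductions which limit further improvement.

First, the minimum-weight triangle problem on a graph with $m$ edges reduces to an instance with $n=O(m)$. This excludes near-linear time under the triangle conjecture. Under the Boolean matrix multiplication conjecture it excludes combinatorial algorithms with running time $n^{1+o(1)}r_v^{1/2-\varepsilon}$.

Second, for every fixed $d\ge2$, the minimum-weight $(d+1)$-clique problem on a $d$-uniform hypergraph with $N$ vertices and polynomially bounded integer weights reduces to an instance with $n=O(N^d)$ and $r_v\le 2N^2$. Any algorithm with the above running time, combinatorial or not, would therefore solve this problem in $N^{d+1-2\varepsilon+o(1)}$ time, with the same $\varepsilon$ for all $d$.

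A combinatorial $O(n\sqrt{r_v}\log^4 n)$ time algorithm shows that the exponent $1/2$ is attained.

**Keywords:** center location, inverse optimization, conditional lower bounds, triangles, hypercliques

## 1 Introduction

Center location models ask where a facility should stand if its farthest customer is to be as close as possible. In a network with unit vertex weights, the *eccentricity* of a vertex is its largest distance to another vertex. A vertex of minimum eccentricity is a *vertex 1-center*. On a tree such a vertex can be found in linear time, see Handler [15].

In the *inverse* problem the facility already stands at a vertex $s$, and the edge lengths have to be changed as cheaply as possible so that $s$ becomes a center. Cai, Yang and Zhang [11] proved this problem $\mathcal{NP}$-hard on directed networks. For trees with $n$ edges, Yang and Zhang [23] obtained the time bound $O(n^2\log n)$ when all lengths stay positive, and indicated $O(n^3\log n)$ for the general case. Alizadeh and Burkard [4] improved these bounds to $O(n^2)$ and $O(n^2r_v)$. Their *minimal repeat number* $r_v$ can be of order $n$. We know of no published improvement for arbitrary cost coefficients.

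Faster algorithms exist for variants. If edges can only be lengthened, $O(n\log n)$ time suffices [6]. For uniform costs the bounds are $O(n\log n)$ with positive lengths and $O(r_vn\log n)$ in general [5]. For the Chebyshev norm and the bottleneck Hamming distance, Nguyen and Sepasian [20] obtained $O(n\log n)$ if no vertex merges with $s$, and $O(n^2)$ otherwise. Thus in [4], [5], [20] and [23], edges of length zero cost an extra factor of up to about $n$. We ask how much of this factor is necessary.

Polynomial lower bounds of this kind rest on hardness assumptions, and these must now be chosen with care. Alman and Vassilevska Williams [8] refuted the 3SUM and APSP hypotheses in 2026. The hyperclique hypothesis of Lincoln, Vassilevska Williams and Williams [19] was refuted shortly afterwards [7], [12], [14]. We therefore state our reductions as unconditional theorems. We then draw consequences from three assumptions which, to our knowledge, remain open.

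- Under the triangle conjecture, the problem has no near-linear time algorithm (Corollary 4.2(a)).
- Under the Boolean matrix multiplication conjecture, combinatorial algorithms need $n^{1+\rho/2-o(1)}$ time on instances with $r_v\le n^\rho$, for every fixed $0<\rho\le1$ (Corollary 4.2(b)).
- Every algorithm with running time $n^{1+o(1)}r_v^{\alpha}$ has $\alpha\ge1/2$, unless exhaustive search for minimum-weight $(d+1)$-cliques in $d$-uniform hypergraphs can be beaten by a fixed power of $N$ for all $d$ at once (Corollary 4.5).

We complement these bounds by an $O(n\sqrt{r_v}\log^4n)$ time algorithm, which takes $O(n\log^2n)$ time if all lengths must stay positive. Under the assumptions, the price of zero-length edges is therefore essentially $\sqrt{r_v}$.

Several ingredients have precedents. The decomposition into knapsack problems is due to [4] and builds on the optimality criterion of [23]. Hiding arbitrary weights as small perturbations of a quadratic function is a known device, used for instance by Abboud and Dahlgaard [1] for planar distances. Encoding hyperedges by prefixes of several orderings of the variables is the idea behind Künnemann's lower bound for Klee's measure problem [18]. What is new here is that a single path can pose many independent queries to the rest of the tree, and that the knapsack problems of a tree can add up any fixed number of arbitrary tables.

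Section 2 states the problem and the assumptions. Section 3 embeds a tree height augmentation problem into the inverse problem, and Section 4 derives the lower bounds from it. Section 5 contains the algorithm.

## 2 Problem statement and main ideas

### 2.1 Problem statement

Let $T$ be a tree with $n$ edges, rooted in $s$. Every edge $e$ has a length $\ell(e)>0$, bounds $\ell^+(e)\ge0$ and $0\le\ell^-(e)\le\ell(e)$, and cost coefficients $c^+(e),c^-(e)\ge0$. A *modification* chooses new lengths
$$\ell(e)-\ell^-(e)\le\tilde\ell(e)\le\ell(e)+\ell^+(e).$$
It pays $c^+(e)$ per unit of increase and $c^-(e)$ per unit of decrease. It is *feasible* if $s$ is a vertex 1-center with respect to $\tilde\ell$. The *inverse vertex 1-center location problem* asks for the minimum cost $\operatorname{opt}(T)$ of a feasible modification, which is $\infty$ if there is none.

We write $P_{uv}$ for the path between $u$ and $v$, and $h_\ell(S)$ for the height of a rooted tree $S$. An edge with $\ell^-(e)=\ell(e)$ is called *contractible*.

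We recall the parameter $r_v$ of [4]. Let $L$ be a branch at $s$ which contains a longest path from $s$, and let $R$ be the rest of $T$, both rooted in $s$. Let $\Delta$ be the minimum of $h_\ell(L)-h_\ell(R)$ and the largest possible reduction of the height of $L$. On a longest path from $s$, count the vertices $u\ne s$ such that $P_{su}$ consists of contractible edges and $\ell(P_{su})\le\Delta$. Then $r_v$ is one plus the smallest such count over all longest paths from $s$.

The lower bounds refer to the word RAM with words of logarithmic length. They hold already for *small data*, that is, for polynomially bounded integers. A time bound for small data is meant to hold for every fixed polynomial.

Put $[N]=\{0,\dots,N-1\}$ and fix $d\ge2$. In the *$d$-simplex problem* we are given functions $f_0,\dots,f_d:[N]^{d+1}\to\{0,\dots,B\}$. The function $f_t(x_0,\dots,x_d)$ does not depend on $x_t$, and it is given as a table with $N^d$ entries. The task is to compute
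$$\min_{x\in[N]^{d+1}}\ \sum_{t=0}^d f_t(x).\tag{1}$$
This contains the minimum-weight $(d+1)$-clique problem in $d$-uniform hypergraphs. To see this, let $f_t(x)$ be the weight of the hyperedge formed by the entries other than $x_t$, or a large number if they form no hyperedge.

Let $\varepsilon_d$ be the supremum of all $\varepsilon$ such that (1) can be computed in $O(N^{d+1-\varepsilon})$ time for small data. We use the following assumptions, one at a time.

**(H1)** *Triangle conjecture* [2]. For some $\delta>0$, triangles in graphs with $m$ edges cannot be detected in $O(m^{1+\delta})$ time.

**(H2)** *Boolean matrix multiplication conjecture* [2], [21]. No combinatorial algorithm multiplies Boolean $N\times N$ matrices in $O(N^{3-\varepsilon})$ time for any $\varepsilon>0$.

**(H3)** *No uniform saving for simplices.* $\inf_{d\ge2}\varepsilon_d=0$.

As usual, "combinatorial" is an informal term which excludes fast matrix multiplication and related algebraic methods. Assumption (H3) is a weighted limiting form of the hypothesis of [19]. It allows a polynomial saving for every fixed $d$, so the refutation of that hypothesis does not decide it. We know of no algorithm whose saving stays bounded away from zero as $d$ grows, even without weights.

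### 2.2 Main ideas based on the optimality criterion

Fix a longest path $s=s_0,s_1,\dots,s_\mu$ from $s$, with edges $e_k=s_{k-1}s_k$. For a vertex $z$, let $i(z)$ be the largest $i$ with $s_i\in P_{sz}$, and let $P_z$ be the path from $s_{i(z)}$ to $z$.

For $0\le k<\mu$, let $L_k$ be the subtree rooted in $s_{k+1}$. Let $R_k$ arise from $T$ by deleting $L_k$ and $e_{k+1}$ and contracting $e_1,\dots,e_k$. Thus
$$h_\ell(R_k)=\max\{\ell(P_z):i(z)\le k\}.$$

We call $k$ *admissible* if $e_1,\dots,e_k$ are contractible, and put $C_k=\sum_{i\le k}c^-(e_i)\ell(e_i)$. For admissible $k$, a vertex $z$ with $i(z)\le k$ and a real number $y$, let $\Phi_{k,z}(y)$ be $C_k$ plus the minimum cost of modifying $L_k$ and $P_z$ such that
$$h_{\tilde\ell}(L_k)\le\tilde\ell(P_z)+y.\tag{2}$$
Put $C(k,z)=\Phi_{k,z}(0)$. These values correspond to the knapsack problems solved in [4].

Let $k^*$ be the smallest $k$ with $h_\ell(L_k)\le h_\ell(R_k)$. It exists because $L_{\mu-1}$ is a single vertex. The admissible indices $k\le k^*$ form an interval $K$ starting at $0$.

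The following lemma restates the decomposition of [4, Section 6] in the form we need.

**Lemma 2.1** *We have $|K|\le r_v$ and*
$$\operatorname{opt}(T)=\min\{C(k,z):k\in K,\ i(z)\le k\}.\tag{3}$$
*The minimum does not change if $k$ ranges over all admissible indices.*

**Proof.** For admissible $k>k^*$ we have $C(k,z)\ge C_{k^*}=\min_{z'}C(k^*,z')$. This proves the last statement.

Let $\tilde\ell$ be feasible, and let $k\le\mu-1$ be maximal with $\tilde\ell(e_1)=\dots=\tilde\ell(e_k)=0$. We claim that $h_{\tilde\ell}(L_k)\le h_{\tilde\ell}(R_k)$. This is trivial for $k=\mu-1$. Otherwise $\tilde\ell(e_{k+1})>0$, and a violation would give $s_{k+1}$ a smaller eccentricity than $s$. Hence $\tilde\ell$ costs at least $C(k,z)$, where $z$ is a deepest vertex of $R_k$ under $\tilde\ell$.

Conversely, let $k\in K$ and $C(k,z)<\infty$. We contract $e_1,\dots,e_k$ and leave $e_{k+1}$ unchanged. It suffices to achieve
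$$h_{\tilde\ell}(L_k)\le h_{\tilde\ell}(R_k)\le h_{\tilde\ell}(L_k)+\ell(e_{k+1})\tag{4}$$
at total cost at most $C(k,z)$. Indeed, $s$ then has eccentricity $h_{\tilde\ell}(L_k)+\ell(e_{k+1})$, and every vertex has at least this distance to some vertex on the other side of $e_{k+1}$.

If $k<k^*$, take the modification of $L_k$ and $P_z$ which defines $C(k,z)$, and multiply its changes by a factor in $[0,1]$. By continuity, some factor makes the two heights equal.

If $k=k^*$, no further change is needed. The second inequality of (4) says that $\ell(P_{z'})\le\ell(P_{s_ks_\mu})$ whenever $i(z')\le k$. For $i(z')=k$ this holds because the fixed path is longest. For $i(z')<k$ it follows from
$$h_\ell(R_{k-1})<h_\ell(L_{k-1})=\ell(P_{s_ks_\mu})\qquad(1\le k\le k^*).\tag{5}$$

Finally, let $k\in K$ with $k\ge1$. By (5), every longest path from $s$ passes through $s_k$, and contracting $e_1,\dots,e_k$ lowers the height of $L$ by $\ell(P_{ss_k})$. Also by (5), $h_\ell(R)<h_\ell(L)-\ell(P_{ss_k})$. So $s_k$ is counted in the definition of $r_v$, and $|K|\le r_v$. ■

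The lower bounds exploit the fact that the edge $e_{k+1}$ does not occur in $C(k,z)$. Suppose that it is a long, cheap edge which all competing choices of $k$ have to remove. Choosing $k$ then earns a bonus that we can prescribe freely. A path of such edges poses many independent queries to the rest of the tree, which answers them through knapsack problems.

## 3 Tree height augmentation problem

In all constructions, unspecified bounds are $0$ and unspecified cost coefficients are $1$.

Let $R$ be a tree rooted in $s$, with at least one edge, whose edges can only be lengthened. We call $c^+(e)$ the *rate* and $\ell^+(e)$ the *range* of $e$. Let $p_v(X)$ be the minimum cost of lengthening $P_{sv}$ by $X$. It is obtained greedily, by using the edges in order of increasing rate. Let $G(H)$ be the minimum cost of making the height of $R$ at least $H$.

**Lemma 3.1** *Let $R$ have integer data and positive rates. Let $H_1>\dots>H_q\ge h_\ell(R)$ be integers with $G(H_1)<\infty$, and let $\beta_1,\dots,\beta_q$ be integers. In linear time one can attach a path with $2q$ edges to $s$ and compute an integer $\Gamma$ such that the resulting tree $T$ has $r_v\le2q$ and*
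$$\operatorname{opt}(T)=\Gamma+\min_{1\le i\le q}\bigl(\beta_i+G(H_i)\bigr).$$

**Proof.** Put $M=1+\sum_{e\in E(R)}c^+(e)\ell^+(e)$. Every finite value of $G$ is smaller than $M$. For $u\ge0$ we have
$$G(H+u)\ge G(H)+u\quad\text{if }H\ge h_\ell(R),\tag{6}$$
$$G(H_i-u)+Mu\ge G(H_i).\tag{7}$$
For (6), note that a path which reaches length $H+u$ has been lengthened by at least $u$, and that undoing $u$ units saves at least $u$. Inequality (7) is clear for $u\ge1$. For $u<1$, a path which can reach length $H_i-u$ can also reach $H_i$, by integrality. The missing amount costs at most $M$ per unit.

Define
$$\Pi=M+\max_i|\beta_i|,\qquad \pi_i=\Pi+M(H_1-H_i)-\beta_i>0,\qquad \Sigma=\sum_i\pi_i,\qquad\Gamma=\Sigma-\Pi .$$
Starting at $s$, the new path has the edges $a_1,b_1,\dots,a_q,b_q$.

- The edge $a_i$ is contractible, has length $\pi_i$, and has $c^-(a_i)=1$.
- For $i<q$, the edge $b_i$ is contractible, has length $H_i-H_{i+1}$, and has $c^-(b_i)=M$.
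- The edge $b_q$ has the fixed length $H_q$.

This is the unique longest path from $s$, so $r_v\le2q$. Every $k<2q$ is admissible and has $R_k=R$. We evaluate $\min_zC(k,z)$ for each $k$.

For a modification of $L_k$, let $u$ be the total remaining length of its $a$-edges, and let $u'$ be the total reduction of its $b$-edges. If $e_{k+1}=a_i$, the total cost is
$$\Sigma-\pi_i-u+M(H_1-H_i)+Mu'+G(H_i-u'+u)=\Gamma+\beta_i-u+Mu'+G(H_i-u'+u).$$
Since $H_i-u'\ge H_q\ge h_\ell(R)$, inequalities (6) and (7) bound this from below by $\Gamma+\beta_i+G(H_i)$. Equality holds for $u=u'=0$.

If $e_{k+1}=b_i$ with $i<q$, the cost is at least $\Sigma-u+G(H_q+u)$, which is at least $\Sigma$ by (6). If $e_{k+1}=b_q$, the cost is at least $C_k\ge\Sigma$. Since $\Gamma+\beta_1+G(H_1)\le\Sigma$, these choices can be ignored. Lemma 2.1 completes the proof. ■

Next we arrange that each query is answered only by a prescribed class of leaves.

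**Definition 3.2** An instance of the *matched augmentation problem* with classes $1,\dots,J$ consists of the following integer data:

- a rooted tree $Q$ with unit lengths, whose edges can only be lengthened and have rates at least $J+1$;
- *terminals* $(v,j,\tau,\gamma)$, each with a vertex $v$ of $Q$, a class $j$, an offset $\tau\ge0$ and a weight $\gamma$;
- a nonempty list of *queries* $(j,X,\beta)$ with $X\ge0$, whose pairs $(j,X)$ are distinct and sorted lexicographically.

A terminal and a query are *matched* if their classes agree. The *value* of such a pair is
$$\gamma+\beta+p_v(X+\tau).\tag{8}$$
We require that every query is matched with some terminal and that all values (8) are finite. The task is to compute the minimum value.

**Proposition 3.3** *An instance with $t$ terminals and $q$ queries reduces in linear time to an inverse vertex 1-center location problem with $n=|E(Q)|+2t+2q$ and $r_v\le2q$. The two optimal values differ by a known integer. The new data are integers bounded by a fixed polynomial in $n$ and the largest absolute value in the given instance.*

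**Proof.** After adding a constant to all terminal weights we may assume $\gamma\ge0$. Put
$$D=2+|E(Q)|+\sum_{e\in E(Q)}c^+(e)\ell^+(e)+\max\gamma+\max\tau+\max X .$$
For each terminal $(v,j,\tau,\gamma)$, attach a path with two edges to $v$. Choose their positive integer lengths so that the new leaf has distance $D-\tau$ from the root. One edge has rate $j$ and range $jD-\gamma$. The other has rate $j+1$ and range $\gamma$. The resulting tree $R$ has height at most $D$.

To a query $(j,X,\beta)$ we assign the height $H=(j+1)D+X$. These heights are distinct and sorted, because $X<D$. No vertex of $Q$ can reach depth $H$. For the leaf of a terminal $(v,j',\tau,\gamma)$ to reach it, its path must be lengthened by $jD+X+\tau$. There are three cases.

- If $j'<j$, the total range on the path is less than $j'D+D\le jD$, so this is impossible.
- If $j'>j$, all rates on the path are at least $j+1$, so the cost is at least $j^2D+D$.
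- If $j'=j$, the greedy solution first exhausts the two new edges. Its cost is $j^2D+\gamma+p_v(X+\tau)$, which is less than $j^2D+D$.

Hence $G(H)$ equals $j^2D$ plus the minimum of $\gamma+p_v(X+\tau)$ over the terminals of class $j$. Now apply Lemma 3.1 to these heights, with the weights $\beta-j^2D$. ■

In all resulting instances the cost coefficients are positive and the branch $L$ is a path. In particular, no essential topology change in the sense of [4] can occur.

## 4 Lower bounds for the inverse vertex 1-center location problem

### 4.1 Lower bounds from triangles

Consider a tripartite graph with parts $V_1,V_2,V_3$, with $m$ edges, and with edge weights $w\in\{0,\dots,B\}$. An arbitrary graph is brought into this form by taking three copies of its vertex set.

We delete the vertices of $V_2$ without a neighbor in $V_1$, and then all isolated vertices. We may assume that an edge between $V_2$ and $V_3$ remains, since otherwise there is no triangle. Number the vertices of $V_2$ and those of $V_3$ consecutively from $1$, and put $W=3B+|V_2|+1$.

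The tree $Q$ consists of one path from the root for each $i\in V_1$, ending in a vertex $v_i$. Let $l_1<\dots<l_g$ be the neighbors of $i$ in $V_3$. Put $l_0=0$ and $l_{g+1}=|V_3|+1$. Let $w_a=w(il_a)$ for $1\le a\le g$, and let $w_0=w_{g+1}=0$. For each $a=1,\dots,g+1$ the path has two edges:

- one with range $l_a-l_{a-1}-1$ and rate $W(l_a+l_{a-1})$;
- one with range $1$ and rate $W(l_a+l_{a-1})+w_a-w_{a-1}$.

All rates are at least $W-B\ge|V_2|+1$. The numbers $W(l_a+l_{a-1})$ increase by at least $2W$ from one pair to the next, so the greedy solution uses the pairs in order. Summing their costs gives
$$p_{v_i}(l_a)=Wl_a^2+w_a .\tag{9}$$
For an integer $l$ with $l_{a-1}<l<l_a$ we get
$$p_{v_i}(l)\ \ge\ Wl_{a-1}^2+W(l_a+l_{a-1})(l-l_{a-1})+\min(w_{a-1},w_a)\ \ge\ Wl^2+W,\tag{10}$$
because the first two terms add up to $Wl^2+W(l-l_{a-1})(l_a-l)$.

The classes are the vertices of $V_2$. Every edge $ij$ between $V_1$ and $V_2$ gives the terminal $(v_i,j,0,w(ij))$. Every edge $jl$ between $V_2$ and $V_3$ gives the query $(j,l,w(jl)-Wl^2)$. The neighbor lists and the queries are sorted by bucket sort.

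If $il$ is an edge, then by (9) the value of this pair is the weight of the triangle $ijl$. Otherwise the value is at least $W>3B$ by (10). Proposition 3.3 now yields

**Theorem 4.1** *Let a tripartite graph with $m$ edges and weights in $\{0,\dots,B\}$ be given, and let $m'\ge1$ of its edges join $V_2$ and $V_3$. Computing the minimum weight of a triangle, or deciding that there is none, reduces in $O(m)$ time to an inverse vertex 1-center location problem on a tree with $n=O(m)$, with $r_v\le2m'$, and with integer data bounded by $(m+B)^{O(1)}$.*

**Corollary 4.2** *The following statements hold for the inverse vertex 1-center location problem on trees with small data.*

*(a) An $O(n^{1+\delta})$ time algorithm with $\delta\ge0$ yields an $O(m^{1+\delta})$ time algorithm for the minimum-weight triangle problem with small data. In particular, (H1) excludes the running time $n^{1+o(1)}$.*

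*(b) Let $0<\rho\le1$ and $\varepsilon>0$. Under (H2), no combinatorial algorithm solves all instances with $r_v\le n^\rho$ in $O(n^{1+\rho/2-\varepsilon})$ time.*

**Proof.** Part (a) is immediate from Theorem 4.1.

For (b) we may assume $\varepsilon\le\rho/2$. Take an unweighted tripartite graph with $N$ vertices in each part. Split $V_2$ and $V_3$ into blocks of size at most $b=\lfloor N^{\rho/(2-\rho)}\rfloor$, and note that $b^2=\Theta((Nb)^\rho)$.

Each of the $O(N^2/b^2)$ pairs of blocks gives, together with $V_1$, an instance with $O(Nb)$ edges and $r_v\le2b^2$. By adding edges of range $0$ at the root of $Q$ we achieve $n=\Theta(Nb)$ and $r_v\le n^\rho$. The assumed algorithm then detects a triangle in time
$$O\bigl(N^2b^{-2}(Nb)^{1+\rho/2-\varepsilon}\bigr)=O(N^{3-\varepsilon}).$$
Vassilevska Williams and Williams [21] proved that a combinatorial algorithm with this running time for triangle detection gives a combinatorial $O(N^{3-\varepsilon'})$ time algorithm for Boolean matrix multiplication, for some $\varepsilon'>0$. This contradicts (H2). ■

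For comparison, the bound $O(m^{2\omega/(\omega+1)})$ of Alon, Yuster and Zwick [9] for unweighted triangle detection does not go below $m^{4/3}$, even if the matrix multiplication exponent $\omega$ equals $2$.

### 4.2 Lower bounds from simplices of arbitrary dimension

Minimum-weight triangles with small data can be found in truly subcubic time [8]. Triangles alone therefore cannot show that the exponent $1/2$ is optimal for arbitrary algorithms. We now encode the $d$-simplex problem for every $d\ge2$, while keeping the number of queries at $N^2$. Let $N\ge2$.

**The tree.** For $1\le t\le d$, an entry of the table $f_t$ is addressed by a *prefix* $u=(x_0,\dots,x_{t-1})$ and a *suffix* $\sigma=(x_{t+1},\dots,x_d)$. We write $f_t(u,\sigma)$ for this entry and create one edge $e(u,\sigma)$ for it. The suffix determines where the edge lies in the tree. The prefix determines when the greedy solution uses it.

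For every suffix $\sigma$ of length $d-t$, the $N^t$ edges $e(u,\sigma)$ form a path $Q_\sigma$, in any order, with lower end $v_\sigma$. The path of the empty suffix starts at the root. The path of $(x_{t+1},\dots,x_d)$ starts at the lower end of the path of $(x_{t+2},\dots,x_d)$.

The resulting tree $Q$ has $dN^d$ edges. For $\sigma=(x_2,\dots,x_d)$, the path from the root to $v_\sigma$ contains exactly one edge for every word $u$ over $[N]$ of length $1,\dots,d$.

Order these words lexicographically, with every word preceding its extensions, and let $\operatorname{rk}(u)\ge1$ be the position of $u$. With $S_t=1+N+\dots+N^{d-1-t}$, a word of full length has
$$\operatorname{rk}(x_0,\dots,x_{d-1})=\theta+\tau,\qquad\text{where}\quad\theta=d+S_0x_0+S_1x_1,\quad\tau=\sum_{t=2}^{d-1}S_tx_t.\tag{11}$$
The number $\tau$ depends only on $\sigma=(x_2,\dots,x_d)$ and satisfies $0\le\tau<S_0$. The word $(a)$ of length one has position $1+aS_0$.

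**Ranges and rates.** Put $U=4S_0^2$ and $W=4U(B+N)$. Define integer tables
$$\varphi_1(x_0,\sigma)=f_1(x_0,\sigma)-\frac WU\,S_0x_0\tau,\qquad \varphi_t=Uf_t\quad(2\le t\le d).\tag{12}$$
The edge $e(u,\sigma)$ has range $U$ if $u$ has length one, and range $1$ otherwise. If $u$ has length $t$, its rate is
$$W\operatorname{rk}(u)+\varphi_t(u,\sigma)-\varphi_t(u^-,\sigma).\tag{13}$$
Here $u^-$ is the predecessor of $u$ among the words of length $t$, and the last term is omitted if there is none.

The leading terms $W\operatorname{rk}(u)$ will produce a cost proportional to $x_0\tau$, which neither a terminal nor a query can compensate. The correction in $\varphi_1$ cancels this cost. The large range $U$ allows it to do so without disturbing the order of the rates.

Define the integers
$$X(x_0,x_1)=\theta+(U-1)(x_0+1),$$
$$A(x_0,x_1)=W\Bigl(\frac{\theta(\theta+1)}2+(U-1)\sum_{a=0}^{x_0}(1+aS_0)\Bigr),$$
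$$A'(x_1,\dots,x_d)=W\Bigl((d+S_1x_1)\tau+\frac{\tau(\tau+1)}2\Bigr).$$

**Lemma 4.3** *All rates in $Q$ are at least $N+1$. For every $x\in[N]^{d+1}$ and $\sigma=(x_2,\dots,x_d)$,*
$$p_{v_\sigma}\bigl(X(x_0,x_1)+\tau\bigr)=A(x_0,x_1)+A'(x_1,\dots,x_d)+U\sum_{t=1}^df_t(x).\tag{14}$$

**Proof.** For $t\ge2$, the rate (13) differs from $W\operatorname{rk}(u)$ by at most $UB<W/4$. For $t=1$, it differs by at most $B+(W/U)S_0\tau<W/2$. Hence all rates exceed $W/2\ge N+1$, and on the path to $v_\sigma$ they increase strictly with $\operatorname{rk}(u)$.

Consider the edges of this path whose words have position at most $\theta+\tau$. By (11), their words of length $t$ are exactly those up to and including $(x_0,\dots,x_{t-1})$. In particular, $x_0+1$ of these edges have range $U$. Their total range is therefore
$$\theta+\tau+(U-1)(x_0+1)=X(x_0,x_1)+\tau .$$
So the greedy solution exhausts exactly these edges.

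The leading terms of their rates contribute
$$W\Bigl(\frac{(\theta+\tau)(\theta+\tau+1)}2+(U-1)\sum_{a=0}^{x_0}(1+aS_0)\Bigr)=A+A'+WS_0x_0\tau .$$
The remaining terms telescope, separately for every word length. By (12) they contribute
$$U\varphi_1(x)+\sum_{t=2}^d\varphi_t(x)=U\sum_{t=1}^df_t(x)-WS_0x_0\tau .$$
Adding the two contributions gives (14). ■

**Terminals and queries.** The classes are $1,\dots,N$. For every $(x_1,\dots,x_d)$, with $\sigma=(x_2,\dots,x_d)$, we create the terminal
$$\bigl(v_\sigma,\ x_1+1,\ \tau,\ Uf_0(x)-A'(x_1,\dots,x_d)\bigr).$$
This is well defined because $f_0$ does not depend on $x_0$. For every $(x_0,x_1)$ we create the query
$$\bigl(x_1+1,\ X(x_0,x_1),\ -A(x_0,x_1)\bigr).$$
Since $X$ increases strictly with $x_0$, the queries are distinct and can be generated in sorted order.

The matched pairs correspond bijectively to the vectors $x\in[N]^{d+1}$. By Lemma 4.3, the pair belonging to $x$ has the value $U\sum_{t=0}^df_t(x)$. Together with Proposition 3.3 this proves

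**Theorem 4.4** *For every fixed $d\ge2$, the $d$-simplex problem reduces in $O(N^d)$ time to an inverse vertex 1-center location problem on a tree with*
$$n=(d+2)N^d+2N^2\qquad\text{and}\qquad r_v\le2N^2,$$
*whose data are integers bounded by $(n+B)^{O(1)}$.*

**Corollary 4.5** *Suppose that the inverse vertex 1-center location problem on trees with small data can be solved in $n^{1+o(1)}r_v^{\alpha}$ time, where $\alpha\ge0$. Then*
$$\alpha\ge\frac{1-\varepsilon_d}{2}\qquad\text{for every }d\ge2 .$$
*In particular, (H3) implies $\alpha\ge1/2$.*

**Proof.** By Theorem 4.4, the algorithm solves the $d$-simplex problem with small data in $N^{d+2\alpha+o(1)}$ time. Hence $\varepsilon_d\ge1-2\alpha$. ■

A known reduction [22], [19] transfers this to satisfiability. Split the $\nu$ variables of a Max-$d$-SAT instance into $d+1$ groups of almost equal size. Every clause misses some group, so the number of violated clauses is a sum as in (1). An algorithm with $\alpha=1/2-\varepsilon$ would therefore solve Max-$d$-SAT, for every fixed $d$ and any number of distinct clauses, in time $2^{(1-2\varepsilon/(d+1))\nu+o(\nu)}$.

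## 5 An algorithm matching the lower bounds

We evaluate (3) without inspecting all pairs $(k,z)$. Arithmetic operations count as single steps. For small data, all intermediate numbers are rationals with $O(\log n)$ bits.

### 5.1 Evaluating and comparing the subproblems

For a rooted subtree $S$ of $T$, let $F_S(H)$ be the minimum cost of making its height at most $H$. This is the tree height reduction problem of [24] and [4].

We represent $F_S$ by a *list* of pairs (rate, amount), sorted by rate. The value $F_S(H)$ is the cost of greedily taking the amount $(h_\ell(S)-H)^+$ from the list, and it is $\infty$ if the list does not suffice. Here $a^+=\max(a,0)$. A single vertex has the empty list. All other lists arise by two operations, as for series-parallel flows [10].

(i) Putting an edge $e$ on top of $S$ increases the height by $\ell(e)$ and inserts the pair $(c^-(e),\ell^-(e))$.

(ii) Joining two trees at their roots adds their functions.

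By induction, $F_S$ is convex, nonincreasing and piecewise linear, and its list has at most $|E(S)|$ pairs.

**Lemma 5.1** *After $O(n\log^2n)$ preprocessing time, any value $\Phi_{k,z}(y)$ can be computed in $O(\log^2n)$ time.*

**Proof.** Store each list in a balanced search tree whose nodes hold the total amount, the total cost and a pending increment of the rates. Inserting a pair, splitting at a given amount, concatenating, and adding a constant to a range of rates each take $O(\log n)$ time.

For (ii), start from the list of the tree with more edges. If the other tree is higher, prepend a pair of rate $0$ for the difference of the heights. Cut off the part where the other function is infinite, and add the pieces of the other function one at a time. Every edge belongs to the smaller tree $O(\log n)$ times, so all lists are built in $O(n\log^2n)$ time. Path copying [13] keeps all versions available.

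In the same way we store, for every vertex $z$, the list of the pairs $(c^+(e),\ell^+(e))$ with $e\in P_z$. This needs at most one insertion per vertex.

By (2), $\Phi_{k,z}(y)-C_k$ is the greedy cost of the amount $(h_\ell(L_k)-\ell(P_z)-y)^+$ in the union of the lists of $L_k$ and $z$. The last rate used is found by a binary search in each of the two lists. Each step of the search computes, in $O(\log n)$ time, the total amount available up to a given rate. ■

Let $I\subseteq K$ be an interval and let $v$ be a vertex with $i(v)\le\min I$. Denote by $\kappa(y)$ the largest $k\in I$ which minimizes $\Phi_{k,v}(y)$.

**Lemma 5.2** *The function $\kappa$ is nonincreasing.*

**Proof.** For $\lambda>0$, let $\eta_k(\lambda)$ be $h_\ell(L_k)$ minus the total amount with rate at most $\lambda$ in the list of $L_k$. This is the smallest minimizer of $F_{L_k}(H)+\lambda H$.

The tree $L_k$ arises from $L_{k+1}$ by operations (i) and (ii). Operation (i) increases the smallest minimizer by at least $\ell(e)-\ell^-(e)\ge0$. Operation (ii) adds a nonincreasing function and cannot decrease it. Hence $\eta_k\ge\eta_{k+1}$.

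Let $\xi(\lambda)$ be $\ell(P_v)$ plus the total amount with rate at most $\lambda$ in the list of $v$. The cost of a greedy solution is the integral over $\lambda$ of the amount bought at rates above $\lambda$. Therefore
$$\Phi_{k,v}(y)=C_k+\int_0^\infty\bigl(\eta_k(\lambda)-\xi(\lambda)-y\bigr)^+d\lambda .\tag{15}$$

Let $y<y'$, let $k=\kappa(y)$, and let $k'\in I$ with $k'>k$. Then $\Phi_{k,v}(y)<\Phi_{k',v}(y)$. In particular $\Phi_{k,v}(y)$ is finite, and by (15) so are the other three values formed from $k,k'$ and $y,y'$.

For $a\ge a'$, the function $(a-y)^+-(a'-y)^+$ is nonincreasing in $y$. Thus (15) gives $\Phi_{k,v}(y')<\Phi_{k',v}(y')$. Hence $\kappa(y')\le k$. ■

### 5.2 The general problem

**Lemma 5.3** *Let $I\subseteq K$ be an interval, and let $S$ be a connected subtree of $R_{\min I}$ with $b\ge1$ edges. After the preprocessing of Lemma 5.1, the minimum of $C(k,z)$ over $k\in I$ and $z\in V(S)$ can be found in $O((b^2+|I|)\log^3n)$ time.*

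**Proof.** Let $v$ be the top vertex of $S$. For $z\in V(S)$ and $y\ge0$, let $\psi_z(y)$ be the minimum cost of giving $P_{vz}$ length at least $y$. Then
$$C(k,z)=\min_{y\ge0}\bigl(\psi_z(y)+\Phi_{k,v}(y)\bigr).\tag{16}$$
Each $\psi_z$ vanishes at $0$. It is finite exactly on a closed interval, where it is continuous and consists of at most $b+1$ segments.

The lower envelope of $g$ segments has $O(g\log g)$ pieces and can be computed in $O(g\log g)$ time [16], [17]. We thus obtain points $0=y_0<\dots<y_t$, with $t=O(b^2\log n)$, and vertices $z_1,\dots,z_t$ such that $\psi_{z_a}=\min_z\psi_z$ on $(y_{a-1},y_a]$. Beyond $y_t$ all $\psi_z$ are infinite.

By Lemma 5.2, all values $\kappa(y_a)$ can be found by the usual divide and conquer for monotone matrices [3]. It determines $\kappa$ at the middle point and recurses on both sides, using $O(t+|I|\log n)$ evaluations in total.

Now evaluate $C(k,z_a)$ for all $a$ and all $k$ with $\kappa(y_a)\le k\le\kappa(y_{a-1})$. These are at most $t+|I|$ pairs.

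To see that they suffice, let $(k,z,y)$ attain a finite overall minimum in (16). Choose $a$ with $y\in(y_{a-1},y_a]$, or $a=1$ if $y=0$. Replacing $z$ by $z_a$ and $k$ by $\kappa(y)$ does not increase the sum in (16). By Lemma 5.2, the pair $(\kappa(y),z_a)$ has been evaluated. ■

The edges of a tree with $n'$ edges can be partitioned in linear time into $O(1+n'/b)$ connected *clusters* with at most $2b$ edges each. To do so, repeatedly take a lowest vertex with at least $b$ remaining edges below it, and remove some of its branches with between $b$ and $2b$ edges in total. The edges left at the end form the last cluster.

Algorithm 1 combines this partition with a recursion that enforces $i(z)\le k$.

---

**Algorithm 1** computes the minimum in (3).

**begin**
1. Determine a longest path from $s$, the interval $K$ and the costs $C_k$.
2. Build the lists of Lemma 5.1.
3. Call Search$(K)$ and return the best pair found.

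**end**

**procedure** Search$(I)$
1. If $I=\{k\}$, evaluate $C(k,z)$ for all $z$ with $i(z)=k$, and return.
2. Split $I$ into a lower half $I_1$ and an upper half $I_2$.
3. Partition the subtree of $R_{\min I_2}$ formed by the vertices $z$ with $i(z)\in I_1$ into clusters, using $b=\lceil\sqrt{|I|}\,\rceil$.
4. Apply Lemma 5.3 to $I_2$ and each cluster.
5. Call Search$(I_1)$ and Search$(I_2)$.

---

A pair with $i(z)=k$ is treated in step 1 of Search. This also covers all vertices $z=s_i$ with $i\le k$, since $C(k,s_i)=C(k,s_k)$. Every other pair is treated in the call which separates $i(z)$ from $k$.

A call whose subtree has $n'$ edges takes $O((|I|+n'\sqrt{|I|})\log^3n)$ time, apart from its recursive calls. The subtrees on one level of the recursion are edge-disjoint, and there are $O(\log n)$ levels. Since $|K|\le\min(n,r_v)$, the total time is $O(n\sqrt{r_v}\log^4n)$. If no edge is contractible, then $K=\{0\}$ and only step 1 of Search is executed.

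An optimal modification can be recovered from the best pair in $O(n\log n)$ time. The greedy solution gives the changes on $P_z$ and a target height for $L_k$. Going down $L_k$, the list of each branch gives the reduction of its top edge and the target height below that edge. Finally, the factor in the proof of Lemma 2.1 is found by intersecting two upper envelopes of $O(n)$ linear functions. We have proved

**Theorem 5.4** *The inverse vertex 1-center location problem on an unweighted tree with $n$ edges can be solved by a combinatorial algorithm in $O(n\sqrt{r_v}\log^4n)$ time. If the bounds keep all edge lengths positive, $O(n\log^2n)$ time suffices.*

## 6 Concluding remarks

Up to logarithmic factors, the bound $O(n^2r_v)$ of [4] can be replaced by its square root. Under (H2), combinatorial algorithms cannot gain a further polynomial factor in any range $r_v\le n^\rho$. Under (H3), no algorithm that is near-linear in $n$ has a smaller exponent of $r_v$. These lower bounds are conditional. Theorems 4.1 and 4.4 and the inequality $\alpha\ge(1-\varepsilon_d)/2$ hold without assumptions.

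For arbitrary algorithms and $r_v=\Theta(n)$ a gap remains. Theorems 4.1 and 5.4 place the optimal exponent of $n$ for small data between $(3-\varepsilon_2)/2$ and $3/2$, and $\varepsilon_2>0$ by [8]. It is open whether the methods of [8] can bring this exponent below $3/2$.

Our constructions use many different cost coefficients, so they say nothing about the uniform-cost problem of [5]. They also depend on the edge $e_{k+1}$ being absent from the optimality criterion, and therefore do not apply to the inverse absolute 1-center location problem.
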